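# A Short Proof of the Power–Backlog Tradeoff for Asynchronous Multi-Server Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study $S$ servers that work on $N$ initially empty queues with Poisson arrivals, each server on its own timeline. A decision at the start of each frame fixes the frame size, the energy used, and the number of jobs served. These quantities are bounded, and frame sizes are bounded away from zero. A theorem of Neely (2012) concerns a ratio rule with parameter $V$. For arrival rates in the stability region, the rule gives mean rate stability and average power at most $O(1/V)$ above optimal. For interior rates it gives average backlog $O(V)$. We give a short, self-contained proof of the full theorem, including its finite-horizon bounds and approximate decisions. The proof uses weak duality and one sample path estimate for outdated queue information. It needs no convex hulls, optimal randomized policy, or supermartingale construction, and its constants are explicit.**

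## I. Introduction

Suppose several servers share a set of job queues. Each server divides its time into frames, and commits to a processing mode and an idle time when a frame begins. Frames have different sizes, so the servers do not decide at the same instants. The goal is to keep the queues stable with as little average power as possible.

Work in [1] proposes a simple rule: each server treats the current backlogs as prices, and picks the decision with the best ratio of profit to frame size. Theorem 3 of [1] states that, for Poisson arrivals and bounded frames, this rule achieves an $[O(1/V),O(V)]$ tradeoff between excess power and backlog. The current paper gives a simpler proof of that theorem.

The argument in [1] passes through five auxiliary results. Two theorems, stated without proof, describe the optimum by a fractional program over closed convex hulls. Three lemmas then bound the drift between consecutive decision times. The last estimate of the third lemma and the proof of the backlog bound are omitted. That estimate is delicate, because the time until the next decision can be correlated with the arrivals that made earlier decisions outdated. Section IV-D shows that the third lemma can fail as stated.

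A complete analysis of a slotted model is given in [2]. It also characterizes the optimum over convex performance regions, and it aligns the timelines through a supermartingale and stopping time construction. That model allows random frames, which we do not treat. Related asynchronous problems appear in [3][4].

We use two observations instead. First, at fixed prices no stable algorithm earns more than the best instantaneous profit rate. This is all we need to know about the optimum. Second, the frames of a single server partition the time axis. If the loss from outdated prices is summed frame by frame, each arrival is charged once per server, and no correlations have to be estimated. Stability, the power bound, and the backlog bound then follow from one inequality.

The ingredients have precedents. Squaring the queue update is the Lyapunov method of [5][6], and spreading energy and service evenly over a frame is from [1]. The closest use of duality is in [7], which combines a dual function and its Lipschitz property with drift analysis on a single timeline. There, the analogue of our Lemma 1 is deduced from an exact duality theorem proved by convexification. Lipschitz bounds for outdated information are standard in asynchronous subgradient methods [8]. Our Lemma 2 adapts the bound "batch length times total variation" from non-stationary optimization [9]. The contribution here is the resulting short proof, which invokes no result from these works.

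## II. Problem Formulation

The model is that of [1]. Jobs of $N$ classes arrive as independent Poisson processes with rate vector $\lambda=(\lambda_1,\ldots,\lambda_N)$. Vector inequalities and maxima are entrywise. We write $|x|=\sum_n|x_n|$, and $\|x\|$ for the Euclidean norm.

### A. Decisions and Rates

All $S$ servers begin a frame at time 0. For each frame, server $s$ makes a decision $\alpha=(m,I)$. The mode $m$ lies in an arbitrary set $\mathcal M_s$, and the idle time $I$ lies in $[0,I_s^{max}]$. The mode determines a duration $\hat D_s(m)$, an energy $\hat e_s^{proc}(m)$, and a service vector $\hat\mu_s(m)$, which satisfy:

$$0<D_s^{min}\le \hat D_s(m)\le D_s^{max},\qquad 0\le \hat e_s^{proc}(m)\le e_s^{max},\qquad 0\le\hat\mu_{sn}(m)\le\mu_{sn}^{max}$$

Idling uses power $p_s^{idle}\ge0$. The frame has size $\hat D_s(m)+I$, and its *power* and *service rate* are:

$$\hat p_s(\alpha)\triangleq\frac{\hat e_s^{proc}(m)+p_s^{idle}I}{\hat D_s(m)+I},\qquad \hat\gamma_s(\alpha)\triangleq\frac{\hat\mu_s(m)}{\hat D_s(m)+I}$$

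Define the constants:

$$T_{max}\triangleq\max_s\,(D_s^{max}+I_s^{max}),\qquad D_{min}\triangleq\min_s D_s^{min}$$

$$\beta_s\triangleq\sum_n\frac{\mu_{sn}^{max}}{D_s^{min}},\qquad \beta\triangleq\sum_s\beta_s,\qquad G_0\triangleq\sum_s\Big(\frac{e_s^{max}}{D_s^{min}}+p_s^{idle}\Big)$$

Then $|\hat\gamma_s(\alpha)|\le\beta_s$, and total power is always between $0$ and $G_0$.

### B. Queueing

Let $0=t_0<t_1<\cdots$ be the times at which some server begins a frame. The interval $[t_k,t_{k+1})$ is *sub-frame* $k$, and its size is $\delta_k\le T_{max}$. Each server completes at most $t_K/D_{min}$ frames by time $t_K$, so:

$$KD_{min}/S\le t_K\le KT_{max}\tag{1}$$

Let $p_{sk}$ and $\gamma_{sk}$ be the power and service rate of server $s$ during sub-frame $k$. Let $p_k$ and $\gamma_k$ be their sums over $s$. Let $a_k$ be the vector of arrivals in this sub-frame, and let $b_k\triangleq\delta_k\gamma_k$ be the offered service. The queue vector $Q_k$, written $\tilde{\boldsymbol Q}(t_k)$ in [1], obeys:

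$$Q_0=0,\qquad Q_{k+1}=\max[Q_k+a_k-b_k,\,0]\tag{2}$$

The queues are *mean rate stable* if $\mathbb E[Q_K]/K\to0$.

Equation (2) does not specify the backlog between decision times. We allow any measurable extension $\tilde Q(t)$ with $0\le\tilde Q(t)\le Q_k+a_k$ on sub-frame $k$. This covers holding the value $Q_k$, interpolating linearly, and applying (2) to the partial interval $[t_k,t)$.

Algorithms may be randomized but cannot see future arrivals. Let $\mathcal H_k$ be the history up to and including the decisions at time $t_k$. It determines $Q_k$, $\delta_k$ and $\gamma_k$. Given $\mathcal H_k$, the entries of $a_k$ are Poisson with means $\delta_k\lambda_n$, so:

$$\mathbb E[a_k\,|\,\mathcal H_k]=\delta_k\lambda,\qquad \mathbb E\big[\|a_k-\delta_k\lambda\|^2\,\big|\,\mathcal H_k\big]=\delta_k|\lambda|\tag{3}$$

By (1), only arrivals in $[0,KT_{max}]$ affect the first $K$ sub-frames. Hence all expectations below are finite.

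### C. Time Averages

Let $p_s(t)\triangleq p_{sk}$ on sub-frame $k$. The average power up to time $t_K$ is:

$$\overline P_K\triangleq\frac{\sum_s\mathbb E\big[\int_0^{t_K}p_s(t)\,dt\big]}{\mathbb E[t_K]}=\frac{\mathbb E\big[\sum_{k<K}\delta_kp_k\big]}{\mathbb E[t_K]}$$

The *time average power* of an algorithm is $\limsup_K\overline P_K$. Let $\Lambda$ be the closure of the set of rate vectors for which some algorithm makes the queues mean rate stable. Let $p^{opt}(\lambda)$ be the infimum time average power over such algorithms, with value $\infty$ if there are none.

## III. Optimality via Prices

Fix $V>0$. Suppose a server earns $q_n$ per unit of class $n$ service and pays $V$ per unit of energy. For a price vector $q\ge0$, the best profit rates are:

$$h_s(q)\triangleq\sup_\alpha\,\big[q\cdot\hat\gamma_s(\alpha)-V\hat p_s(\alpha)\big],\qquad h(q)\triangleq\sum_s h_s(q)$$

These functions are finite and do not depend on $\lambda$.

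*Lemma 1:* For all $\lambda\in\Lambda$ and all $q\ge0$:

$$q\cdot\lambda\le h(q)+V\min[\,p^{opt}(\lambda),\,G_0\,]\tag{4}$$

*Proof:* First suppose some algorithm makes the queues mean rate stable at rate $\lambda$, and run any such algorithm. By (2) we have $Q_K\ge\sum_{k<K}(a_k-b_k)$. By definition of $h$ we have $q\cdot\gamma_k\le h(q)+Vp_k$. Therefore:

$$q\cdot\sum_{k<K}a_k-q\cdot Q_K\;\le\;\sum_{k<K}\delta_k\,q\cdot\gamma_k\;\le\; h(q)\,t_K+V\sum_{k<K}\delta_kp_k\tag{5}$$

Take expectations, use (3), and divide by $\mathbb E[t_K]$:

$$q\cdot\lambda-\frac{q\cdot\mathbb E[Q_K]}{\mathbb E[t_K]}\le h(q)+V\overline P_K$$

The fraction tends to 0 by (1) and mean rate stability. Letting $K\to\infty$ and taking the infimum over algorithms gives (4), because $\overline P_K\le G_0$.

Any other $\lambda\in\Lambda$ has $p^{opt}(\lambda)=\infty$ and is a limit of rate vectors of the first kind. The inequality $q\cdot\lambda\le h(q)+VG_0$ passes to this limit. □

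### A. Relation to Fractional Programming

This subsection is not needed for the proof. It shows that (4), which is our only use of $\Lambda$ and $p^{opt}$, also holds under the other descriptions of these objects in [1].

One description is the program that minimizes $\sum_se_s/T_s$ subject to $\sum_s\mu_s/T_s\ge\lambda$. Here $(e_s,T_s,\mu_s)$ ranges over the closed convex hull of the triples (energy, frame size, service) available to server $s$. The linear inequality $q\cdot\mu_s-Ve_s\le h_s(q)T_s$ holds for each available triple, and so on the hull. Divide by $T_s$ and sum over $s$. This gives (4) whenever the program is feasible, with its value, which is at most $G_0$, in place of $p^{opt}(\lambda)$.

Another description measures power along sample paths. Divide (5) by $t_K$. With probability 1, $\sum_{k<K}a_k/t_K\to\lambda$, and $Q_K/t_K\to0$ along a subsequence because it does so in mean. Thus the sample path $\limsup$ of average power satisfies the same lower bound with probability 1.

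## IV. The Dynamic Algorithm

Under the algorithm of [1], a server $s$ that begins a frame at time $t_j$ chooses $\alpha$ to minimize:

$$\frac{V\big(\hat e_s^{proc}(m)+p_s^{idle}I\big)-Q_j\cdot\hat\mu_s(m)}{\hat D_s(m)+I}=V\hat p_s(\alpha)-Q_j\cdot\hat\gamma_s(\alpha)$$

Ties are broken arbitrarily, and the queues are updated by (2).

### A. C-Additive Approximations

The infimum of this expression is $-h_s(Q_j)$, and it need not be attained. For $C\ge0$, an algorithm is a *$C$-additive approximation* if every decision comes within $C$ of the infimum. That is, whenever server $s$ begins a frame at time $t_j$:

$$h_s(Q_j)\le Q_j\cdot\gamma_{sj}-Vp_{sj}+C\tag{6}$$

### B. Performance Analysis

Inequality (6) holds only at the start of a frame. The next lemma extends it to the whole time axis. We evaluate $h$ at $Q_k+a_k$ because this vector dominates the backlog throughout sub-frame $k$.

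*Lemma 2:* Under a $C$-additive approximation, on every sample path and for every $K\ge1$:

$$\sum_{k<K}\delta_k\,h(Q_k+a_k)\le\sum_{k<K}\big[Q_k\cdot b_k-V\delta_kp_k\big]+CSt_K+\beta T_{max}\sum_{k<K}|a_k+b_k|$$

*Proof:* Fix a server $s$. Its frames partition $\{0,\ldots,K-1\}$ into blocks of consecutive indices, the last of which may be an unfinished frame. Let $F$ be a block with first index $j$, and set $A=\sum_{i\in F}a_i$ and $B=\sum_{i\in F}b_i$. By (2), $Q_i-b_i\le Q_{i+1}\le Q_i+a_i$. So for each $k\in F$:

$$Q_k+a_k\le Q_j+A,\qquad Q_j\le Q_k+B$$

Every service rate of server $s$ has entries in $[0,\beta_s]$, and $(p_{sk},\gamma_{sk})=(p_{sj},\gamma_{sj})$. With (6), this gives:

$$\begin{aligned}h_s(Q_k+a_k)&\le h_s(Q_j)+\beta_s|A|\\&\le Q_j\cdot\gamma_{sk}-Vp_{sk}+C+\beta_s|A|\\&\le Q_k\cdot\gamma_{sk}-Vp_{sk}+C+\beta_s|A+B|\end{aligned}$$

Multiply by $\delta_k$ and sum over $k\in F$. Since $\sum_{k\in F}\delta_k\le T_{max}$, the last term contributes at most $\beta_sT_{max}\sum_{i\in F}|a_i+b_i|$. Summing over the blocks and then over $s$ proves the lemma. □

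Define the following constants, which do not depend on $V$ or $C$:

$$R\triangleq|\lambda|+\beta,\qquad G\triangleq\tfrac12|\lambda|+\tfrac32T_{max}R^2$$

*Theorem 1 (Theorem 3 of [1]):* In the model of Section II, suppose $\lambda\in\Lambda$ and a $C$-additive approximation is used with parameter $V>0$. Then the queues are mean rate stable, and:

(a) For every $K\ge1$:

$$\frac{\sum_s\mathbb E\big[\int_0^{t_K}p_s(t)\,dt\big]}{\mathbb E[t_K]}\le p^{opt}(\lambda)+\frac{G+CS}{V}$$

(b) If $(\lambda_1+\epsilon,\ldots,\lambda_N+\epsilon)\in\Lambda$ for some $\epsilon>0$, then for every $K\ge1$:

$$\frac{\sum_n\mathbb E\big[\int_0^{t_K}\tilde Q_n(t)\,dt\big]}{\mathbb E[t_K]}\le\frac{G+CS+G_0V}{\epsilon}$$

*Proof:* Let $\theta\ge0$ and $P\ge0$ be any constants such that:

$$q\cdot\lambda+\theta|q|\le h(q)+VP\qquad\forall q\ge0\tag{7}$$

Put $q=Q_k+a_k$ in (7) and drop the term $a_k\cdot\lambda\ge0$. Multiply by $\delta_k$, sum over $k<K$, and apply Lemma 2. On every sample path:

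$$\sum_{k<K}\Big[Q_k\cdot(\delta_k\lambda-b_k)+V\delta_kp_k+\theta\delta_k|Q_k+a_k|\Big]\le(CS+VP)\,t_K+\beta T_{max}\sum_{k<K}|a_k+b_k|\tag{8}$$

Next, (2) gives $\|Q_{k+1}\|^2\le\|Q_k+a_k-b_k\|^2$. By (3):

$$\mathbb E\big[\|Q_{k+1}\|^2\,\big|\,\mathcal H_k\big]\le\|Q_k\|^2+2Q_k\cdot(\delta_k\lambda-b_k)+\delta_k^2\|\lambda-\gamma_k\|^2+\delta_k|\lambda|$$

Since $\|\lambda-\gamma_k\|\le R$ and $\delta_k\le T_{max}$, taking expectations and summing yields:

$$\tfrac12\mathbb E\big[\|Q_K\|^2\big]\le\mathbb E\Big[\sum_{k<K}Q_k\cdot(\delta_k\lambda-b_k)\Big]+\tfrac12\big(T_{max}R^2+|\lambda|\big)\mathbb E[t_K]\tag{9}$$

Add (9) to the expectation of (8). Using $\mathbb E[|a_k+b_k|]\le R\,\mathbb E[\delta_k]$ and $\beta\le R$, we obtain:

$$\tfrac12\mathbb E\big[\|Q_K\|^2\big]+V\,\mathbb E\Big[\sum_{k<K}\delta_kp_k\Big]+\theta\,\mathbb E\Big[\sum_{k<K}\delta_k|Q_k+a_k|\Big]\le(G+CS+VP)\,\mathbb E[t_K]\tag{10}$$

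The three terms on the left are non-negative, and each gives one claim.

- *Stability.* By Lemma 1, (7) holds with $(\theta,P)=(0,G_0)$. The first term of (10), together with (1), gives $\mathbb E[\|Q_K\|^2]=O(K)$. Hence $\mathbb E[\|Q_K\|]=O(\sqrt K)$, and the queues are mean rate stable. In particular, $p^{opt}(\lambda)$ is finite.
- *Part (a).* By Lemma 1, (7) holds with $(\theta,P)=(0,p^{opt}(\lambda))$. Keep the second term of (10) and divide by $V\mathbb E[t_K]$.
- *Part (b).* By Lemma 1 at the rate vector $(\lambda_1+\epsilon,\ldots,\lambda_N+\epsilon)$, (7) holds with $(\theta,P)=(\epsilon,G_0)$. Keep the third term of (10), use $\tilde Q(t)\le Q_k+a_k$ on sub-frame $k$, and divide by $\epsilon\,\mathbb E[t_K]$. □

The bound in part (b) of [1] has an additional term $\sum_n\lambda_n$, which is not needed here. The remaining two subsections are complements to the theorem.

### C. The Actual Queues

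In the physical system, server $s$ removes up to $\hat\mu_{sn}(m)$ class $n$ jobs when a frame begins. Let $X_{K,n}$ be the number of class $n$ jobs waiting just after the removals at time $t_K$. Let $j\le K$ be the last index with $X_{j,n}=0$.

Every frame that starts in $(t_j,t_K]$ removes its full class $n$ quota. The service offered in (2) during $[t_j,t_K)$ comes from these frames and from the $S$ frames in progress at $t_j$. Hence:

$$X_{K,n}\le\sum_{i=j}^{K-1}(a_{i,n}-b_{i,n})+\sum_s\mu_{sn}^{max}\le Q_{K,n}+\sum_s\mu_{sn}^{max}$$

This verifies the direction of the comparison stated in [1] that stability requires. The actual queues are therefore mean rate stable, and they satisfy part (b) with $\sum_{s,n}\mu_{sn}^{max}$ added to the bound.

### D. Why the Sum Is Taken First

Lemma 3 of [1] asserts a drift bound for each sub-frame separately. Suppose all energies are zero, $C=0$, and some fixed decisions have total service rate exactly $\lambda$. That lemma then gives a constant $G'$, independent of $V$, such that for all $k$:

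$$\tfrac12\mathbb E\big[\|Q_{k+1}\|^2-\|Q_k\|^2\big]\le G'\,\mathbb E[\delta_k]\tag{11}$$

This can fail when ties are broken arbitrarily. Take $N=1$, $\lambda=1$, $S=3$, and zero energies. Server 1 cannot idle and has two modes of duration 3, which serve 3 jobs or none. Servers 2 and 3 have a single mode of duration 1 that serves nothing, and can idle for up to one time unit. All decisions of servers 2 and 3 are tied, as are those of server 1 at time 0.

Let the first frames of the three servers have sizes $3,1,2$, with nothing served. Set $\eta=\Pr[Q_1\ge V]\in(0,1)$. At time $t_1=1$, let server 2 choose frame size 2 if $Q_1\ge V$, and $1+\eta$ otherwise. Then $t_2=2$, and $\delta_2$ equals $1$ in the first case and $\eta$ in the second. Thus $\mathbb E[\delta_2]\le2\eta$.

No service is offered before time 3, so for $k=2$ the left side of (11) is at least $\mathbb E[Q_2a_2]=\mathbb E[Q_2\delta_2]\ge V\eta$. This forces $G'\ge V/2$. Theorem 1 is unaffected, because Lemma 2 sums over each frame before any expectation is taken.

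## V. Conclusions

This paper proves the power–backlog theorem of [1] in its original setting of Poisson arrivals and bounded frames that are determined by the decisions. Weak duality replaces the characterization of optimal policies. A frame-by-frame sample path estimate replaces the drift bound on individual sub-frames. All three conclusions are then read from inequality (10), with explicit constants.
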